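# Additive Risk Bounds for Gated Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical mixture of experts is a Bayesian network whose conditional probabilities depend on the input. We ask whether the Rademacher complexity of such a network, on an arbitrary graph, is controlled by the sum $\rho$ of the complexities of its nodes. For binary nodes we show that it is at most $C\rho\ln(e+1/\rho)$. The constant does not depend on the graph, the number of nodes or the sample size, and the gates may come from any classes of $[0,1]$-valued functions. A matching construction shows that the bound, including its logarithm, is optimal up to the constant. Arguments that use only the Lipschitz continuity of the output must lose a factor of order $\sqrt d$ on $d$ nodes. We avoid this loss by a random distortion of the gates that preserves the network's output on average.

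## 1 Introduction

The hierarchical mixture of experts (HMoE) of Jordan and Jacobs [12] classifies an input by making a sequence of random decisions and averaging over their outcomes. The probability of each decision is given by a gate, which sees the input and the earlier decisions. The same description covers conditional sigmoid belief networks [15], noisy-OR networks, and autoregressive generators whose intermediate tokens are hidden.

Azran and Meir [3] bounded the Rademacher complexity of the HMoE in terms of the complexities of its gates and experts. They closed by suggesting that tight bounds should also be obtainable for general Bayesian networks. Their recursion pays separately for each path through the hierarchy, and a network with $d$ binary nodes has $2^d$ paths. This raises a question: *is it enough to pay once for each node?*

We show that it is, up to a logarithm whose order we determine. Let $r_i$ be the empirical Rademacher complexity of node $i$ when the values of its parents are frozen in the least favourable way, and let $\rho=\sum_i r_i$. Among all networks with $\rho\le\varepsilon\le1$, the largest possible complexity is of order
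$$\varepsilon\ln(e+1/\varepsilon).$$
In particular, no function of $d$ appears.

The closest general results are vector contraction inequalities. Maurer's inequality [14] gives $\sqrt d$ times a sum over all nodes and all configurations of their parents. Foster and Rakhlin [10, Theorem 2] bound a function that is Lipschitz in each of $d$ scalar classes by $(\sum_i r_i^{2/3})^{3/2}$, up to logarithms and with each $r_i$ taken on a worst-case sample. For equal $r_i$ this is $\sqrt d\,\rho$. Remark 2 shows that the factor $\sqrt d$ is unavoidable for Lipschitz functions.

Other work treats particular models: trees with hard gates [7], mixtures whose gates depend weakly on the input [1], and deterministic autoregressive chains, through the VC dimension [13]. The sample complexity of stochastic chains that repeat one gate is studied in [8], and layer-by-layer covering of noisy compositions in total variation is developed in [9]. To our knowledge, no additive bound was known for general soft gates.

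## 2 Preliminary results

Let $D_N=\{(x_n,y_n)\}_{n=1}^N$ be an i.i.d. sample from $\mathcal X\times\{-1,+1\}$, and write $P_e(f)=\mathbf P\{Yf(X)\le0\}$. Let $\phi$ be an $L_\phi$-Lipschitz loss with $I[t\le0]\le\phi(t)\le\phi_{\max}$, and put $\hat E_\phi(f,D_N)=N^{-1}\sum_n\phi(y_nf(x_n))$. For independent uniform signs $\sigma_n$, define
$$\hat R_N(\mathcal F)=\mathbf E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{n=1}^N\sigma_nf(x_n).$$
Throughout, $C,C_0,C_1$ denote positive universal constants, and $C$ may change between statements. We use the standard risk bound of [4], in the form given in [3].

**Theorem 1.** *With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$P_e(f)\le\hat E_\phi(f,D_N)+2L_\phi\hat R_N(\mathcal F)+3\phi_{\max}\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

We also need part of the decomposition theorem for random series of functions [16, Section 11.10]. It rests on the work of Bednorz and Latała [5] and of Bednorz and Martynek [6].

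**Theorem 2.** *Let $\zeta_1,\dots,\zeta_N$ be independent bounded random functions on a finite set $T$, independent of $\sigma$, with $\mathbf E\max_{t}\sum_n\sigma_n\zeta_n(t)\le S$. Then there is a decomposition $\zeta_n=\zeta_n'+\zeta_n''$ such that*
$$\mathbf E\max_t\sum_n|\zeta_n''(t)|\le C_0S\qquad\text{and}\qquad\gamma_2(T,d_2)\le C_0S,$$
*where $d_2(t,t')^2=\sum_n\mathbf E(\zeta_n'(t)-\zeta_n'(t'))^2$. In particular, there are sets $T_s\subseteq T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$ such that $\sum_{s\ge0}2^{s/2}d_2(t,T_s)\le C_0S$ for every $t$.*

A *code* is a finite family of objects $c$ with lengths $\ell(c)\ge0$ satisfying $\sum_ce^{-\ell(c)}\le1$. For $\lambda>0$ put
$$h_\lambda(y)=\lambda\ln\cosh(y/\lambda),\qquad H_\lambda(v)=\sum_nh_\lambda(v_n)\quad(v\in\mathbb R^N).$$
The function $\ln\cosh$ is even, convex and 1-Lipschitz, and lies between $|y|-1$ and $y^2/2$. It follows that
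$$h_\lambda(y)\le y_1+\frac{y_2^2}{2\lambda}\quad\text{whenever }|y|\le y_1+y_2\text{ and }y_1,y_2\ge0,\tag{1}$$
$$|y|\le h_\lambda(y)+\lambda,\qquad h_{\lambda+\lambda'}(y-y')\le h_\lambda(y)+h_{\lambda'}(y').\tag{2}$$
Since $\mathbf E_\sigma e^{\sigma^\top c/\lambda}=e^{H_\lambda(c)/\lambda}$, Jensen's inequality shows that every code in $\mathbb R^N$ satisfies
$$\mathbf E_\sigma\max_c\left\{\sigma^\top c-H_\lambda(c)-\lambda\ell(c)\right\}\le0.\tag{3}$$

## 3 Gated Network Classifiers

**Definition 1 (Network).** *For $1\le i\le d$, let $\mathcal G_i$ be a nonempty class of* gates *$g_i:\mathcal X\times\{0,1\}^{i-1}\to[0,1]$. Given $g=(g_1,\dots,g_d)$ and an input $x$, generate bits $Z_1,\dots,Z_d$ by*
$$\mathbf P\{Z_i=1\mid Z_{<i}\}=g_i(x,Z_{<i}).$$
*The classifier is $f_g(x)=2\mathbf P\{Z_d=1\}-1$, and $\mathcal F=\{f_g:g_i\in\mathcal G_i\text{ for all }i\}$.*

Any directed acyclic graph is obtained by ordering its nodes and letting each gate ignore the nodes that are not its parents. An expert $h$ with values in $[-1,1]$ corresponds to a last gate $(1+h)/2$. We call the second argument of a gate its *context*.

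**Definition 2 (Node complexity).** *For the sample $x_1,\dots,x_N$, set*
$$r_i=\max_{z^1,\dots,z^N\in\{0,1\}^{i-1}}\mathbf E_\sigma\sup_{g\in\mathcal G_i}\frac1N\sum_{n=1}^N\sigma_ng(x_n,z^n),\qquad\rho=\sum_{i=1}^dr_i.$$

The contexts are fixed before the signs are drawn. Thus $r_i$ is an ordinary Rademacher complexity on $N$ points, however many parents the node has.

*Remark 1.* Parameters may be shared freely among the contexts of a node. Sharing them among different nodes only shrinks $\mathcal F$, so the upper bounds below still apply.

## 4 Risk bounds for gated network classifiers

Errors in the gates add linearly in total variation, which is too costly for our purpose. In Hellinger distance they add in squares. However, the Hellinger distance is governed by $\arcsin\sqrt g$, which is not a Lipschitz function of $g$ near 0 and 1.

We therefore write each gate as an average of distorted gates whose angles are Lipschitz. For $\omega>0$ and $u\in[0,1]$, let
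$$q_\omega(u)=\frac{u^2}{u^2+\omega^2(1-u)^2},\qquad\theta_\omega(u)=\arcsin\sqrt{q_\omega(u)},\qquad\kappa(\omega)=\tfrac12\min(\omega,1/\omega).$$
Lemmas 1–3 are proved in the appendix.

**Lemma 1.** *The map $\theta_\omega$ is $1/\kappa(\omega)$-Lipschitz. If $\omega$ has density $2/(\pi(1+\omega^2))$ on $(0,\infty)$, then $\kappa(\omega)$ has density at most 3, and*
$$\mathbf Eq_\omega(u)=u,\qquad\mathbf E|q_\omega(u)-q_\omega(u')|=|u-u'|.$$

The Lipschitz constant has infinite mean, so we cannot simply average it. Instead, we will describe each gate to a precision that depends on its own $\omega$. Random precisions play a similar role in precision sampling [2].

The next lemma compares two networks using expectations under only one of them. Its Hellinger part is a form of a known chain rule, going back to Jayram [11].

**Lemma 2.** *Let $P$ and $Q$ be laws on $\{0,1\}^d$ under which $Z_i=1$ has conditional probability $p_i$ and $\sin^2\beta_i$, respectively. Here $p_i\in[0,1]$ and $\beta_i\in[0,\pi/2]$ are functions of $Z_{<i}$. For any further functions $\alpha_i(Z_{<i})\in[0,\pi/2]$,*
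$$\mathrm{TV}(P,Q)\le2A+9\sqrt V,$$
*where $A=\mathbf E_Q\sum_i|p_i-\sin^2\alpha_i|$ and $V=\mathbf E_Q\sum_i(\alpha_i-\beta_i)^2$.*

In bounding $\hat R_N(\mathcal F)$ we may assume that each $\mathcal G_i$ is finite. Indeed, it suffices to keep one nearly optimal network for each of the $2^N$ sign vectors, and the original numbers $r_i$ remain upper bounds on the node complexities.

We regard gates as functions of $(n,z)$. If $\mu=(\mu_1,\dots,\mu_N)$ is a list of distributions on contexts, put $\|v\|_{p,\mu}^p=\sum_{n,z}\mu_n(z)|v(n,z)|^p$.

**Lemma 3.** *Fix $i$ and $\mu$. There are $[0,1]$-valued functions $g^\circ$, one for each $g\in\mathcal G_i$, and codes $\mathcal C_\eta$ of $[0,1]$-valued functions, one for each $\eta>0$, such that every $g\in\mathcal G_i$ satisfies*
$$\|g-g^\circ\|_{1,\mu}\le C_0Nr_i,\qquad\int_0^\infty\min_{c\in\mathcal C_\eta}\left\{\ell(c)+\frac{\|g^\circ-c\|_{2,\mu}^2}{\eta^2}\right\}d\eta\le10C_0Nr_i.$$
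*These objects can be chosen measurably in $\mu$ and $\eta$.*

Now let $\omega=(\omega_1,\dots,\omega_d)$ have independent coordinates distributed as in Lemma 1. Let $f_{g,\omega}\in[-1,1]^N$ be the vector of outputs on the sample of the network with gates $q_{\omega_i}\circ g_i$. The probability of any configuration of the bits is a product with one factor for each $\omega_i$. Lemma 1 therefore gives
$$\mathbf E_\omega f_{g,\omega}=(f_g(x_n))_{n\le N}.\tag{4}$$

**Lemma 4.** *For every $\lambda>0$ and $\omega$ there is a code $\mathcal D_{\lambda,\omega}$ in $\mathbb R^N$, not depending on $g$, such that every $g$ satisfies*
$$\mathbf E_\omega\min_{c\in\mathcal D_{\lambda,\omega}}\left\{\lambda\ell(c)+H_\lambda(f_{g,\omega}-c)\right\}\le C_1N\rho.$$

*Proof.* Write $\kappa_i=\kappa(\omega_i)$. We build sequences $(c_1,\dots,c_d)$ one node at a time. Given $c_1,\dots,c_{i-1}$, let $\mu^i_n$ be the law of $Z_{<i}$ under the gates $q_{\omega_j}(c_j(n,\cdot))$, $j<i$. Apply Lemma 3 to $i$ and $\mu^i$, and let $c_i$ range over $\mathcal C_{\lambda\kappa_i}$.

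A complete sequence defines a network with gates $q_{\omega_i}\circ c_i$. Put its output vector $c$ into $\mathcal D_{\lambda,\omega}$, with length $\ell(c)=\sum_i\ell(c_i)$. Summing $e^{-\ell(c)}$ over $c_d$, then over $c_{d-1}$, and so on, shows that this is a code.

To encode $g$, choose each $c_i$ in turn to attain the minimum in Lemma 3 for $g_i$ at $\eta=\lambda\kappa_i$. Define
$$a_i=\|q_{\omega_i}\circ g_i-q_{\omega_i}\circ g_i^\circ\|_{1,\mu^i},\qquad v_i=\kappa_i^{-2}\|g_i^\circ-c_i\|_{2,\mu^i}^2.$$
For fixed $g$, the objects $\mu^i$, $g_i^\circ$ and $(\mathcal C_\eta)_{\eta>0}$ depend only on $\omega_1,\dots,\omega_{i-1}$. Moreover, $\lambda\kappa_i$ has density at most $3/\lambda$. Integrating first over $\omega_i$ and using Lemmas 1 and 3, we get
$$\mathbf Ea_i\le C_0Nr_i,\qquad\mathbf E\left\{\lambda\ell(c_i)+v_i/\lambda\right\}\le30C_0Nr_i.\tag{5}$$

At each sample point $n$, apply Lemma 2 with $p_i=q_{\omega_i}\circ g_i$, $\alpha_i=\theta_{\omega_i}\circ g_i^\circ$ and $\beta_i=\theta_{\omega_i}\circ c_i$. The law of $Z_{<i}$ under $Q$ is $\mu_n^i$. By Lemma 1, the resulting quantities therefore satisfy $\sum_nA_n=\sum_ia_i$ and $\sum_nV_n\le\sum_iv_i$.

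The $n$-th coordinate of $f_{g,\omega}-c$ is at most $4A_n+18\sqrt{V_n}$ in absolute value. Hence (1) gives
$$H_\lambda(f_{g,\omega}-c)\le4\sum_ia_i+\frac{162}\lambda\sum_iv_i.$$
Together with (5), this proves the lemma. □

Chaining these codes gives the main result. Let $\Psi(\rho)=\rho\ln(e+1/\rho)$, with $\Psi(0)=0$. This function is increasing.

**Theorem 3.** *For every gated network and every sample,*
$$\hat R_N(\mathcal F)\le C\,\Psi(\rho).$$

*Proof.* If $\rho\ge1$, use $\hat R_N(\mathcal F)\le1$. If $\rho=0$, all gates in each class agree on the sample in every context, and $\hat R_N(\mathcal F)=0$. Assume therefore that $0<\rho<1$.

Put $K=\lceil2\log_2(1/\rho)\rceil$ and $\lambda_k=2^{-k}/\rho$ for $0\le k\le K$, so that $\lambda_K\le\rho$. Let $\mathcal D_k=\mathcal D_{\lambda_k,\omega}$ for $k\ge1$, and let $\mathcal D_0=\{0\}$ with length zero. Define
$$\Gamma_k(g,\omega)=\min_{c\in\mathcal D_k}\left\{\lambda_k\ell(c)+H_{\lambda_k}(f_{g,\omega}-c)\right\},$$
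and let $c^k$ attain the minimum. Then $\Gamma_0\le N\rho/2$ by (1), and $\mathbf E_\omega\Gamma_k\le C_1N\rho$ for $k\ge1$ by Lemma 4.

For $k\ge1$, set
$$\Delta_k(\sigma,\omega)=\max_{c\in\mathcal D_k,\,c'\in\mathcal D_{k-1}}\left\{\sigma^\top(c-c')-H_{3\lambda_k}(c-c')-3\lambda_k(\ell(c)+\ell(c'))\right\}.$$
This quantity does not depend on $g$, and $\mathbf E_\sigma\Delta_k\le0$ by (3). Since $3\lambda_k=\lambda_k+\lambda_{k-1}$, the inequalities (2) give
$$\sigma^\top(c^k-c^{k-1})\le\Delta_k+3(\Gamma_k+\Gamma_{k-1}),\qquad\sigma^\top(f_{g,\omega}-c^K)\le\Gamma_K+N\rho.$$
Adding these yields
$$\sigma^\top f_{g,\omega}\le\sum_{k=1}^K\Delta_k+6\sum_{k=0}^K\Gamma_k+N\rho.$$
Average over $\omega$ and use (4). For every $g$ and $\sigma$,
$$\sum_n\sigma_nf_g(x_n)\le\sum_{k=1}^K\mathbf E_\omega\Delta_k(\sigma,\omega)+(6C_1K+4)N\rho.$$
Now take the supremum over $g$ and then the expectation over $\sigma$. □

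Combining Theorems 1 and 3 gives a data dependent risk bound.

**Corollary 1.** *With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$P_e(f)\le\hat E_\phi(f,D_N)+CL_\phi\Psi\Big(\sum_{i=1}^dr_i\Big)+3\phi_{\max}\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

For example, suppose that $r_i\le\sqrt{n_i/N}$ for each $i$. Then $\hat R_N(\mathcal F)\le\varepsilon$ as soon as
$$N\ge C\Big(\sum_i\sqrt{n_i}\Big)^2\,\frac{\ln^2(e+1/\varepsilon)}{\varepsilon^2}.$$
The logarithm involves only the accuracy.

*Remark 2.* Theorem 3 is false for functions that are merely Lipschitz in each gate. Let each of $d\ge8$ classes consist of the constants $0$ and $1/d$, and take $N=\lfloor d/8\rfloor$. Then $\rho\le1/(2\sqrt N)$. By the Gilbert–Varshamov bound, there are $2^N$ points $u^\sigma\in\{0,1/d\}^d$ at mutual $\ell_1$ distance at least $1/4$. The assignment $\psi_n(u^\sigma)=\sigma_n/8$ extends to a function that is 1-Lipschitz for $\ell_1$. The class of vectors $(\psi_n(u))_{n\le N}$ has complexity at least $1/8$, although $\rho=O(d^{-1/2})$.

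## 5 Hierarchical Mixtures and Belief Networks

Consider a balanced binary HMoE with $M=2^D$ experts. Each internal vertex gives weights $a(w^\top x)\in[0,1]$ and $1-a(w^\top x)$ to its children, and each leaf outputs $h(v^\top x)\in[-1,1]$. Every vertex has its own parameter, with $\|w\|\le W$ and $\|v\|\le V$. Let $L_a$ and $L_h$ be the Lipschitz constants of $a$ and $h$, and put $\bar x^2=N^{-1}\sum_n\|x_n\|^2$.

This is a gated network with $D+1$ nodes, one for each level. Frozen contexts split the sample into $2^{i-1}$ sets $I_z$ at level $i$. For $i\le D$, scalar contraction and the Cauchy–Schwarz inequality give
$$r_i\le\frac{L_aW}N\sum_z\Big(\sum_{n\in I_z}\|x_n\|^2\Big)^{1/2}\le L_aW\bar x\sqrt{2^{i-1}/N}.$$
In the same way, $r_{D+1}\le L_hV\bar x\sqrt{M/N}$. Summing over the levels gives the following bound.

**Corollary 2.** *The binary HMoE with $M$ experts satisfies*
$$\hat R_N(\mathcal F)\le C\,\Psi\Big((3L_aW+L_hV)\,\bar x\sqrt{M/N}\Big).$$

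At fixed accuracy and norms, $O(M)$ examples therefore suffice. The bounds of [3] are at least linear in $M$, and so require order $M^2$ examples or more. The gain uses the fact that the weights at each vertex sum to one, which holds in [12] but is not assumed in [3].

The same calculation applies on any graph.

**Corollary 3.** *Let $g_i(x,z)=a_i(w_i^\top\Phi_i(x,z))$, where $\Phi_i$ is a fixed map into a Hilbert space, $\|w_i\|\le W_i$, and $a_i:\mathbb R\to[0,1]$ is $L_i$-Lipschitz. Put $\bar\Phi_i^2=N^{-1}\sum_n\max_z\|\Phi_i(x_n,z)\|^2$. Then*
$$\hat R_N(\mathcal F)\le C\,\Psi\Big(\frac1{\sqrt N}\sum_{i=1}^dL_iW_i\bar\Phi_i\Big).$$

The functions $a_i$ may reach 0 and 1, as they do for clipped linear gates.

## 6 Tightness of the bound

The sum of the $r_i$ cannot be replaced by their $\ell_p$ norm for any $p>1$. To see this, let the first $d-1\ge1$ gates be constants in $\{0,1/d\}$, and let $Z_d$ be the OR of the earlier bits. Each $r_i$ is at most $1/(2d\sqrt N)$. However, $\mathcal F$ contains the constant $-1$ and a nonnegative constant, so its complexity is at least of order $1/\sqrt N$.

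We next show that the logarithm is needed. The network below can fit noise on $J$ blocks of the sample. A gate acts on a block only when its context holds a key, and the key depends on how the earlier blocks were fitted. The network computes the correct keys, whereas frozen contexts can anticipate only a few of them.

Fix an integer $J\ge1$ and set
$$S=4J8^J,\qquad K_s=J4^s,\qquad m_s=S^2/K_s\qquad(1\le s\le J).$$
The sample consists of distinct points, arranged in blocks $B_s$ of size $m_s$. Block $B_s$ is divided into $K_s$ groups of size $(S/K_s)^2$. The sample size $N=\sum_sm_s$ lies between $S^2/(4J)$ and $S^2/(3J)$, so
$$\tfrac34\,8^{-J}\le S/N\le8^{-J}.\tag{6}$$

A *word* of length $t$ is a sequence $u=(u_1,\dots,u_t)$ with $u_j\in\{0,1\}^{K_j}$. There are at most $2^{4K_t/3}\le e^{K_t}$ such words. We write $u|j$ for the prefix of length $j$.

To each $n\in B_s$ and each word $u$ of length $1\le t\le s$ we attach a bit $\xi_n(u)$, and we put
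$$\mathrm{key}_n(u)=(\xi_n(u|1),\dots,\xi_n(u|t)).$$
For $t=s$, the bit $\xi_n(u)$ is the coordinate of $u_s$ indexed by the group containing $n$. The bits for $t<s$ are supplied by the next lemma. Lemmas 5 and 6 are proved in the appendix.

**Lemma 5.** *These bits can be chosen so that, whenever $u$ and $u'$ have length $t<s$ and first differ at position $l$,*
$$|\{n\in B_s:\mathrm{key}_n(u)=\mathrm{key}_n(u')\}|\le2^{l-t}m_s.$$

The network has $d=J$ nodes, and $\mathcal G_i=\{g_i^b\}$ is indexed by the words $b$ of length $J$. For $n\in B_s$, put $t=s-(J-i)$ and define
$$g_i^b(x_n,z)=\begin{cases}\xi_n(b|t)&\text{if }t\ge1\text{ and the last }t-1\text{ bits of }z\text{ equal }\mathrm{key}_n(b|(t-1)),\\0&\text{otherwise.}\end{cases}$$

**Lemma 6.** *These classes satisfy $Nr_i\le29\cdot2^{-(J-i)}S$.*

**Theorem 4.** *For every $\varepsilon\in(0,1]$ there are a gated network and a sample with $\rho\le\varepsilon$ and $\hat R_N(\mathcal F)\ge\Psi(\varepsilon)/C$.*

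*Proof.* Lemma 6 and (6) give $\rho\le58\cdot8^{-J}$.

Let all nodes use the same word $b$. On a point $n\in B_s$, the first $J-s$ nodes output 0, and by induction the others output $\mathrm{key}_n(b|s)$. Thus $Z_d=\xi_n(b|s)$. By choosing $b$, we can give the classifier any sign on each group of each block. Khintchine's inequality and (6) yield
$$\hat R_N(\mathcal F)\ge\frac1N\sum_{s=1}^JK_s\cdot\frac{S}{2K_s}\ge\frac38\,J8^{-J}.$$
Take the least $J$ with $58\cdot8^{-J}\le\varepsilon$. Then $8^{-J}>\varepsilon/464$ and $J\ln8\ge\ln(e+1/\varepsilon)$, which proves the claim. □

## 7 Discussion

Theorems 3 and 4 determine, up to a universal constant, how large the complexity of a gated network can be given the sum of its node complexities. The constant in Theorem 3 comes from generic chaining and is large, so the result describes scaling and is not intended for numerical model selection.

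Two questions remain. The network in Theorem 4 has nodes with about $\ln(1/\varepsilon)$ parents, and we do not know whether the logarithm can be removed when the number of parents is bounded. Also, a node with many states is covered here only by writing it as several binary nodes. A bound stated directly in terms of its class of probability vectors would be useful.

## A Proofs of the lemmas

**Proof of Lemma 1.** For $0<u<1$ we have $\theta_\omega(u)=\arctan\frac u{\omega(1-u)}$. Therefore
$$0<\theta_\omega'(u)=\frac\omega{u^2+\omega^2(1-u)^2}\le\omega+\frac1\omega\le\frac1{\kappa(\omega)},$$
because the denominator is at least $\omega^2/(1+\omega^2)$.

The variables $\omega$ and $1/\omega$ have the same law. Their minimum thus has density at most $4/\pi$, and $\kappa$ has density at most $8/\pi<3$.

With $a=u/(1-u)$,
$$\mathbf Eq_\omega(u)=\frac2\pi\int_0^\infty\frac{a^2\,d\omega}{(a^2+\omega^2)(1+\omega^2)}=\frac a{1+a}=u.$$
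The cases $u=0$ and $u=1$ are immediate. The last identity of the lemma follows because every $q_\omega$ is increasing. □

**Proof of Lemma 2.** Let $P^\circ$ be the law with conditional probabilities $\sin^2\alpha_i$. Under $Q$, define $U_i=\sqrt{P^\circ(Z_{\le i})/Q(Z_{\le i})}$, with $U_0=1$. Then
$$\mathbf E_Q[U_i\mid Z_{<i}]=U_{i-1}\cos(\alpha_i-\beta_i),\qquad\mathbf E_Q[U_i^2\mid Z_{<i}]\le U_{i-1}^2.$$
Consequently,
$$\mathbf E_Q[(U_i-1)^2\mid Z_{<i}]\le(U_{i-1}-1)^2+U_{i-1}(\alpha_i-\beta_i)^2.$$
Let $\tau$ be the first $i$ with $U_i\ge2$, or $d$ if there is none. Summing up to $\tau$ gives $\mathbf E_Q(U_\tau-1)^2\le2V$. On every path, $(1-U_d^2)_+\le2|U_\tau-1|$. Hence
$$\mathrm{TV}(P^\circ,Q)=\mathbf E_Q(1-U_d^2)_+\le2\sqrt{2V}.$$

Next, generate $P$ and $P^\circ$ sequentially from the same uniform variables. Along the $P^\circ$ path, put $e_i=|p_i-\sin^2\alpha_i|$ and $E=\sum_ie_i$. Given a common past, the paths separate at step $i$ with probability $e_i$.

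First separations at steps with $e_1+\dots+e_i\le1$ have total probability at most $\mathbf E_{P^\circ}\min(1,E)$. Any other first separation implies $E>1$, and that event obeys the same bound. Thus
$$\mathrm{TV}(P,P^\circ)\le2\mathbf E_{P^\circ}\min(1,E)\le2A+2\,\mathrm{TV}(P^\circ,Q).$$
The triangle inequality and $6\sqrt2<9$ finish the proof. □

**Proof of Lemma 3.** Draw $z^n\sim\mu_n$ independently. Apply Theorem 2 with $T=\mathcal G_i$, $\zeta_n(g)=g(x_n,z^n)$ and $S=Nr_i$, and write $B=C_0Nr_i$.

Define $g^\circ(n,z)$ by clipping $\mathbf E[\zeta_n'(g)\mid z^n=z]$ to $[0,1]$, and set it to 0 where $\mu_n(z)=0$. Clipping is a contraction that fixes $g$. Jensen's inequality therefore gives
$$\|g-g^\circ\|_{1,\mu}\le B,\qquad\sum_{s\ge0}2^{s/2}\epsilon_s\le B,\quad\text{where }\epsilon_s=\min_{h\in T_s}\|g^\circ-h^\circ\|_{2,\mu}.\tag{7}$$
The choices of $(g^\circ)_g$ and $(T_s)_s$ range over a compact metrizable space, and conditions (7) are closed jointly in these choices and $\mu$. A choice can therefore be made as a Borel function of $\mu$.

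For $\eta>B$, let $\mathcal C_\eta$ contain only the function $h^\circ$ with $h\in T_0$, with length zero. This range contributes at most $\int_B^\infty\epsilon_0^2\eta^{-2}d\eta\le B$ to the integral.

For $\eta\le B$, let $\mathcal C_\eta$ contain $h^\circ$ for every $h\in\bigcup_sT_s$. Its length is $2^{s+1}$, where $s$ is the least index with $h\in T_s$. This is a code, since $\sum_s(2/e^2)^{2^s}<1$.

Let $s(\eta)$ be the least $s$ with $\epsilon_s\le2^{s/2}\eta$. The integrand is at most $3\cdot2^{s(\eta)}$. If $s(\eta)=s\ge1$, then $\eta<2^{-(s-1)/2}\epsilon_{s-1}$. The range $\eta\le B$ thus contributes at most
$$3B+\sum_{s\ge1}3\cdot2^s\,2^{-(s-1)/2}\epsilon_{s-1}\le9B.$$
The two ranges together give $10B$. □

**Proof of Lemma 5.** Choose the bits independently and uniformly. For a given pair $u,u'$, the count is binomial with mean
$$2^{l-t-1}m_s\ge2^{-J}m_s\ge32K_s.$$
By Chernoff's inequality, it exceeds twice its mean with probability at most $e^{-10K_s}$. Block $B_s$ involves at most $se^{2K_s}$ pairs. Since $\sum_sse^{-8K_s}<1$, some choice satisfies all the constraints. □

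**Proof of Lemma 6.** Put $k=J-i$ and fix the contexts $z^n$. For a word $u$ of length $0\le t<i$, let $I(u)$ be the set of $n\in B_{t+1+k}$ for which the last $t$ bits of $z^n$ equal $\mathrm{key}_n(u)$. Let $\alpha(u)=|I(u)|/m_{t+1+k}$. For a word $v$ of length $1\le t\le i$, define
$$X(v)=\sum_{n\in I(v|(t-1))}\sigma_n\xi_n(v).$$
Then
$$\sum_n\sigma_ng_i^b(x_n,z^n)=\sum_{t=1}^iX(b|t).\tag{8}$$

Call a word of length $l\ge1$ *marked* if it is a prefix of a word $u$ of length $t$, with $l\le t<i$ and $\alpha(u)^2\ge2^{l-t+1}$. The empty word is also marked. Marking does not depend on $\sigma$.

We first count the marked words. Fix $l$ and $t$, and choose one such $u$ for each word of length $l$ that has one. Any two chosen words $u,u'$ first differ at a position at most $l$. By Lemma 5, the density of $I(u)\cap I(u')$ in its block is at most $2^{l-t}\le\alpha(u)\alpha(u')/2$.

Let $\Sigma=\sum_u\alpha(u)$. The Cauchy–Schwarz inequality, applied to the sum of the indicators of the sets $I(u)$, gives $\Sigma^2\le\Sigma+\Sigma^2/2$. Hence $\Sigma\le2$. Each $\alpha(u)$ is at least $2^{1-J/2}$, so at most $2^{J/2}$ words were chosen. In total there are at most $1+J^22^{J/2}\le e^{2J}$ marked words.

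Given $b$, let $l$ be the length of its longest marked prefix, and split (8) at $l$.

The part with $t\le l$ is one of at most $e^{2J}$ fixed Rademacher sums. Each has coefficients in $\{0,1\}$ and at most $\sum_{s>k}m_s\le4^{-k}S^2/(3J)$ terms. The expected maximum of these sums is at most
$$\sqrt{2\cdot2J\cdot4^{-k}S^2/(3J)}\le2\cdot2^{-k}S.$$

For $t>l$ we have $\alpha(b|(t-1))^2\le2^{l-t+3}$. This is trivial for $t=l+1$, and for larger $t$ it holds because $b|(l+1)$ is not marked. Define
$$Y=\max_{1\le t\le i}\ \max_{v\text{ of length }t}\frac{|X(v)|}{\sqrt{K_t\,|I(v|(t-1))|}},$$
with $0/0=0$. For $y\ge2$, Hoeffding's inequality gives
$$\mathbf P\{Y>y\}\le\sum_t2e^{K_t(1-y^2/2)}\le4e^{-y^2},$$
so $\mathbf EY\le3$. Since $K_tm_{t+k}=4^{-k}S^2$, every $b$ satisfies
$$\sum_{t>l}|X(b|t)|\le2^{-k}SY\sum_{j\ge1}2^{(3-j)/4}\le9\cdot2^{-k}SY.$$
The expected supremum of (8) is therefore at most $(2+27)\,2^{-k}S$. □
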